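# Estimation and Learning under Per-Hypothesis Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification over $n$ rounds of concept drift, assuming only that the risk curve of each fixed classifier has bounded total variation. This moves the supremum over classifiers outside the sum in the usual variation budget. Each curve can then be tracked with cumulative error $\tilde O(n^{2/3}C^{1/3})$, where $C$ is its variation. We ask what it costs to track all the curves at once, or the best classifier. For every VC class closed under negation and every known covariate distribution, we determine the minimax rate up to logarithmic factors, in terms of a Gagliardo–Nirenberg type modulus. Thresholds, boxes and decision trees of bounded size keep the scalar rate in every fixed dimension. Halfspaces of VC dimension $d$ have rate $n^{d/(d+1)}C^{1/(d+1)}$, the worst possible for that dimension. The optimal method splits each classifier into links and denoises each link separately. Already for thresholds with $C=1$, it achieves $\tilde O(n^{2/3})$, whereas minimizing Haar-denoised losses, or the empirical risk on the best window in hindsight, can cost $\tilde\Omega(n^{3/4})$.

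## 1 Introduction

Baby, Tang, Nguyen, Wang and Pyati (2025) give two applications of wavelet soft-thresholding under temporal shift. In their Section 4, they train a classifier by denoising the loss sequence of each hypothesis separately and minimizing the result. In their Section 5, they show that the same denoiser is minimax optimal, up to logarithms, for a scalar sequence of bounded total variation (TV). Together these suggest a question. *If the risk curve of every hypothesis has bounded TV, how well can one learn, and is it enough to denoise each curve optimally?*

We index time forwards. The pairs $(x_t,y_t)$, $t=1,\dots,n$, are independent, with $y_t\in\{\pm1\}$ and $n\ge2$. The covariates have a fixed, known distribution $\mu$, and the regression function $\eta_t(x)=E[y_t\mid x_t=x]$ drifts. The class $\mathcal F$ consists of $\pm1$-valued functions, is closed under negation, and has VC dimension $d$. Inner products and $L^p$ norms refer to $\mu$.

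The risk of $f$ at time $t$ is $L_t(f)=(1-\theta_t^f)/2$, where $\theta^f_t=\langle\eta_t,f\rangle$. For $C>0$, define
$$
\mathcal{TV}_{\mathcal F}(C)=\Big\{\eta_{1:n}:\ \sup_{f\in\mathcal F}\sum_{t=2}^n|\theta_t^f-\theta_{t-1}^f|\le C\Big\}.
$$
The standard variation budget is $V=\sum_t\sup_f|\theta^f_t-\theta^f_{t-1}|$. It charges every change in full, even when successive changes affect different classifiers. It can be polynomially large in $n$ when $C=1$.

For estimates $\hat\theta_t^f$ and classifiers $\hat f_t\in\mathcal F$, we consider
$$
R_{\rm sq}=\sum_t\sup_f(\hat\theta_t^f-\theta^f_t)^2,\qquad
R_{\rm abs}=\sum_t\sup_f|\hat\theta_t^f-\theta^f_t|,\qquad
R_{\rm exc}=\sum_t\big(L_t(\hat f_t)-\inf_fL_t(f)\big).
$$
If $\hat f_t$ maximizes $\hat\theta_t^f$, then
$$
R_{\rm exc}\le R_{\rm abs}\le\sqrt{nR_{\rm sq}}.\tag{1}
$$

Our contributions are the following.

- We determine the minimax values of all three risks for every $(\mathcal F,\mu)$, up to logarithmic factors (Theorems 3 and 4). The upper bound uses only past observations. The lower bound holds even for procedures that see the whole sample.
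- We evaluate the rate for standard classes (Theorem 7). For thresholds, boxes and trees, the familiar bound $n^{2/3}V^{1/3}$ survives the replacement of $V$ by $C$. For halfspaces in two or more dimensions, it does not.
- We show that the Haar wavelet learner of Baby et al. (2025) is polynomially suboptimal in this model. So is empirical risk minimization (ERM) on a look-back window, however the window is chosen (Theorem 8).

Section 2 gives the general theory, Section 3 the examples, and Section 4 the separation. Related work and standard tools are in Appendices A and B, followed by the proofs.

We write $\lesssim$ for inequality up to an absolute constant, and $a\wedge b=\min\{a,b\}$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$ and treat the dimension and size parameters of the class as fixed.

## 2 Estimation and Learning for a General Class

### 2.1 Algorithm

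Let $\|\eta\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle\eta,f\rangle|$. For a finitely supported probability distribution $\pi$ on $\mathcal F$, let $\|\eta\|_\pi=E_{g\sim\pi}|\langle\eta,g\rangle|$. Every sequence in $\mathcal{TV}_{\mathcal F}(C)$ satisfies
$$
\sum_{t=2}^n\|\eta_t-\eta_{t-1}\|_\pi\le C\qquad\text{for every }\pi.\tag{2}
$$

**Definition 1.** The *modulus* of $(\mathcal F,\mu)$ is
$$
\omega(u)=\inf_\pi\ \sup\big\{\|\eta\|_{\mathcal F}:\ \|\eta\|_\infty\le1,\ \ \|\eta\|_2^2\,\|\eta\|_\pi\le u\big\},\qquad u>0 .
$$

To interpret this, consider a perturbation $\eta$. It causes an error of $\|\eta\|_{\mathcal F}$, stays undetected for about $\|\eta\|_2^{-2}$ rounds, and spends $\|\eta\|_\pi$ of the budget (2). The constraint limits its spending per round.

For thresholds on $[0,1]$ with uniform covariates, let $F(z)$ be the correlation of $\eta$ with the threshold at $z$, so that $F'=2\eta$. The three quantities are then related by the Gagliardo–Nirenberg inequality $\|F\|_\infty^3\lesssim\|F'\|_2^2\|F\|_1$.

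The modulus is nondecreasing. Testing with multiples of a classifier, and rescaling $\eta$, give respectively
$$
u^{1/3}\wedge1\le\omega(u)\le1,\qquad\omega(a^3u)\le a\,\omega(u)\quad(a\ge1).\tag{3}
$$
By duality, a bound on the modulus yields a decomposition of every classifier.

**Lemma 2.** *Let $\varepsilon>\omega(u)$. There is a $\pi$ such that, for every $f\in\mathcal F$ and $\sigma>0$, one can write $f=a+b+e$ with*
$$
|\langle\eta,a\rangle|\le\frac{\varepsilon^3}{u\sigma^2}\|\eta\|_\pi\ \text{ for all }\eta,\qquad\|b\|_2\le\sigma,\qquad\|e\|_1\le\varepsilon .
$$

The same $\pi$ serves all $f$. By (2), the components $a$ therefore have bounded variation with the supremum *inside* the sum.

Put $\ell=d\log(en)$. Fix an $n^{-2}$-net $\mathcal F_0\subseteq\mathcal F$ in $L^1$ such that $\Lambda:=\log(2n^4|\mathcal F_0|)\lesssim\ell$ (see Appendix B). Let $T_\lambda(z)=\operatorname{sign}(z)(|z|-\lambda)_+$, and let $[z]_M$ denote clipping to $[-M,M]$.

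We now define a denoiser for a function $h$ with *scale* $\sigma\ge\|h\|_2$. At time $t\ge2$, let $R$ be the largest power of two not exceeding $t-1$. For $r=1,2,4,\dots,R$, put
$$
m_r=\frac1r\sum_{i=1}^r y_{t-i}\,[h(x_{t-i})]_{\sigma\sqrt{r/\Lambda}},\qquad s_r=3\sigma\sqrt{\Lambda/r},
$$
$$
\mathsf D_t(h)=m_R+\sum_{r=1,2,4,\dots,R/2}T_{4s_r}(m_r-m_{2r}).\tag{4}
$$
Set $\mathsf D_1(h)=0$. Apart from the clipping, (4) soft-thresholds the Haar detail coefficients that affect the most recent time.

> **Algorithm 1: Link-wise wavelet denoising**
>
> 1. Set $u=\ell C/n$, $\varepsilon=\omega(u)+1/n$ and $J=\lceil\log_2(1/\varepsilon)\rceil$.
> 2. If $C\le\varepsilon$, give each $f\in\mathcal F_0$ the single link $f$, with scale $1$.
> 3. Otherwise, let $b_0^f=f$, and let $b_j^f$ be the component $b$ from Lemma 2 with $\sigma=2^{-j}$. Give $f$ the links $h_j^f=b^f_{j-1}-b^f_j$, with scales $3\cdot2^{-j}$, for $1\le j\le J$.
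> 4. At time $t$, let $\hat\theta_t^f$ be the sum of $\mathsf D_t(h)$ over the links of $f$, clipped to $[-1,1]$. Outside $\mathcal F_0$, use the estimate of a nearest net point.
> 5. Return these estimates and $\hat f_t\in\arg\max_{f\in\mathcal F_0}\hat\theta_t^f$.

Links of small scale have little noise, so they can be estimated from few observations. Different parts of one classifier are thus evaluated over different lengths of history.

### 2.2 Analysis

**Theorem 3.** *On every sequence in $\mathcal{TV}_{\mathcal F}(C)$, Algorithm 1 satisfies*
$$
E R_{\rm sq}\lesssim n\log^2n\,\big(\omega(\ell C/n)\wedge C\big)^2+\ell\log n .
$$

**Theorem 4.** *For every procedure that returns $\hat f_1,\dots,\hat f_n\in\mathcal F$, possibly at random and after seeing all $n$ observations, some sequence in $\mathcal{TV}_{\mathcal F}(C)$ has*
$$
E R_{\rm exc}\gtrsim n\big(\omega(C/n)\wedge(C/\ell)\big)+\sqrt n .
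$$

**Corollary 5.** *Let $\varepsilon_*=(\omega(C/n)\wedge C)+n^{-1/2}$. Over $\mathcal{TV}_{\mathcal F}(C)$, the minimax values of $ER_{\rm exc}$ and $ER_{\rm abs}$ are $\tilde\Theta(n\varepsilon_*)$, and that of $ER_{\rm sq}$ is $\tilde\Theta(n\varepsilon_*^2)$. The hidden factors are polynomial in $d$ and $\log n$. An online learner attains the rate for $R_{\rm exc}$ without knowing $C$.*

Some restriction on the covariates is needed. Suppose instead that $x_t$ is uniform on two points in the $t$-th of $n$ disjoint intervals, with labels $(\xi_t,-\xi_t)$ for independent random signs $\xi_t$. Each threshold has nonzero correlation in at most one round, so its variation is at most $2$. Yet every learner that uses only past data has expected excess risk $n/2$.

## 3 Optimal Error Rates for Standard Classes

For a finite $\mathcal G\subseteq\mathcal F$, define its Kolmogorov widths in $L^2(\mu)$ and their sum of squares by
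$$
\delta_N=\inf_{\dim E\le N}\ \max_{g\in\mathcal G}\operatorname{dist}(g,E),\qquad W(\mathcal G)=\sum_{N\ge0}\delta_N^2 .
$$

**Theorem 6.** *If $\mathcal G$ is a finite $\varepsilon$-net of $\mathcal F$ in $L^1$, then $\omega(u)\le\varepsilon+8\,(W(\mathcal G)\,u)^{1/3}$.*

**Theorem 7.** *Let $1\le C\le n$. The minimax values of $ER_{\rm exc}$ and $ER_{\rm abs}$ satisfy the following.*

*(a) For every $\mu$ and every $\mathcal F$ of VC dimension $d\ge2$, they are $\tilde O(n^{d/(d+1)}C^{1/(d+1)})$.*

*(b) For affine halfspaces in $\mathbb R^{d-1}$ with standard Gaussian covariates, they are $\tilde\Theta(n^{d/(d+1)}C^{1/(d+1)})$.*

*(c) Suppose each $f\in\mathcal F$ is a signed sum of at most $s$ indicators of axis-parallel boxes in $\mathbb R^k$. Then, for every $\mu$, they are $\tilde\Theta(n^{2/3}C^{1/3})$, and the minimax value of $ER_{\rm sq}$ is $\tilde\Theta(n^{1/3}C^{2/3})$.*

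Part (c) includes thresholds, boxes, and axis-parallel decision trees with $s$ leaves.

**Comparison with prior work.** The rates in (c) are those that Baby et al. (2025) obtain for one scalar sequence. Here they hold with a supremum over the whole class in every round. They also imply the usual $\tilde O(n^{2/3}V^{1/3})$ bound for these classes, since one may take $C=V$.

Under the usual budget, the exponent $2/3$ is shared by all VC classes. Under ours, neither VC dimension nor metric entropy determines the exponent. Intervals and their complements under the uniform law, and halfplanes under the Gaussian law, both have VC dimension $3$ and covering numbers of order $\varepsilon^{-2}$. At $C=1$, their rates are $n^{2/3}$ and $n^{3/4}$.

## 4 Suboptimality of Denoised Losses and Windows

Let $\mu$ be uniform on $[0,1]$. Let $f_z$ equal $1$ on $[0,z]$ and $-1$ elsewhere, and take $\mathcal F=\{\pm f_z:z\in[0,1]\}$. Let $\hat f_{t,r}$ be an ERM on observations $t-r+1,\dots,t$, with ties broken by a fixed rule that depends only on those observations.

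**Theorem 8.** *For all large $n$, some sequence in $\mathcal{TV}_{\mathcal F}(1)$ has*
$$
E\sum_{t=1}^n\ \min_{r\le t}\big(L_t(\hat f_{t,r})-\inf_fL_t(f)\big)\gtrsim\frac{n^{3/4}}{\log^5n}.
$$
*The same lower bound holds for windows ending at $t-1$. It also holds for the learner of Baby et al. (2025) that minimizes the Haar soft-thresholded loss on the latest $2^{\lfloor\log_2t\rfloor}$ observations, for any threshold $2\sqrt{\log\log n}\le\lambda\le n^{1/4}$.*

This range contains the threshold in their excess risk bound, for any failure probability down to an inverse polynomial in $n$. The minimum over $r$ covers every rule for selecting an ERM window, including that of Mazzetto and Upfal (2023). Algorithm 1 achieves $\tilde O(n^{2/3})$ on the same sequences.

In the hard instance, a narrow region of noiseless labels moves through a background of pure noise. A statistic confined to a short interval finds this region quickly. The loss of a whole classifier also collects the noise from everywhere else, and the region has moved before that noise averages out.

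## 5 Conclusion, Limitations and Future Work

Under concept drift, a TV bound on each risk curve suffices for learning a VC class, and the modulus $\omega$ determines the rate. Optimal denoising of the individual curves need not attain that rate.

Our logarithmic factors are not sharp, and the lower bound for excess risk concerns learners that return members of $\mathcal F$. The general algorithm knows $\mu$ and enumerates a net of size $n^{O(d)}$. We do not know whether an ERM oracle suffices to implement it, or whether the same characterization holds when $\mu$ is unknown.

## A Related Work

**Learning under drift.** Mohri and Muñoz Medina (2012) and Mazzetto and Upfal (2023) measure drift by the largest change of risk over the class. Huang and Wang (2025) select windows using a notion of closeness between loss functions. Brock and Nagler (2026) analyze weighted ERM through the movement of the best predictor. We know of no earlier minimax analysis of $\mathcal{TV}_{\mathcal F}(C)$.

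**Variation budgets.** Besbes et al. (2015) obtain the rate $n^{2/3}V^{1/3}$ for convex optimization with noisy gradients. The closest model to ours is that of Chen et al. (2019). They replace the supremum in $V$ by an $L^p$ norm for Lebesgue measure on a convex decision set, and find exponents that depend on the dimension. Their $L^1$ budget is analogous to (2) for one prescribed $\pi$. In our problem, $\pi$ is a dual variable, and whether the dimension enters the exponent depends on the class.

**TV denoising.** The scalar rates go back to Mammen and van de Geer (1997) and Donoho and Johnstone (1998). Baby and Wang (2019) treat online forecasting. Lemma 9 below adapts the passage from pointwise to cumulative error used by Lepski et al. (1997) and Baby et al. (2025).

**Borrowed techniques.** Describing a minimax rate by a modulus follows Donoho and Liu (1991). The role of $\pi$ comes from the domination theorem of Pietsch (1967) and its interpolated form in Matter (1987). Running a separate procedure on each link of a chain is familiar in online learning (Gaillard and Gerchinovitz, 2015). Lemma 11 is a regularized form of the determinant argument for spanners (Awerbuch and Kleinberg, 2008; Bhaskara et al., 2023). The dyadic factorization of boxes is standard in discrepancy theory (Matoušek et al., 2020). The perturbations used for halfspaces are ridgelets (Candès, 1999).

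## B Preliminaries

We use three standard facts.

1. **Haussler (1995).** A class of VC dimension at most $k$, with $k\ge1$, has an internal $w$-net in $L^1(\mu)$ of size at most $(c/w)^k$ for all $0<w\le1$. The constant $c$ is absolute.
2. **Bernstein's inequality.** Consider a sum of independent centered variables, each bounded by $B$ in absolute value, with total variance at most $v$. Its absolute value is at most $\sqrt{2vx}+2Bx/3$ with probability at least $1-2e^{-x}$.
3. **Exponential weights** (Cesa-Bianchi and Lugosi, 2006). With $N$ experts and losses in $[0,1]$, the expected regret over $n$ rounds is at most $\sqrt{(n/2)\log N}$.

## C Proofs of the Upper Bounds

**Proof of Lemma 2.** Choose $\pi$ for which the supremum in Definition 1 is at most $\varepsilon$. Fix $f$ and $\sigma$. Work in the finite-dimensional space of functions measurable with respect to the partition generated by $f$ and the support of $\pi$, modulo null sets.

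Let $K$ be the set of all sums $a+b+e$ in this space with $\|b\|_2\le\sigma$, $\|e\|_1\le\varepsilon$, and
$$
a=\sum_g\pi(g)\alpha_g\,g,\qquad|\alpha_g|\le\frac{\varepsilon^3}{u\sigma^2}.
$$
It suffices to show that $f\in K$. The set $K$ is compact and convex, with support function
$$
\varepsilon\Big(\frac{\varepsilon^2}{u\sigma^2}\|\eta\|_\pi+\frac\sigma\varepsilon\|\eta\|_2+\|\eta\|_\infty\Big).
$$
If $f\notin K$, then $\langle\eta,f\rangle$ exceeds this expression for some $\eta\ne0$. Normalize $\eta$ so that the bracket equals $1$. Then $\|\eta\|_\infty\le1$ and $\|\eta\|_2^2\|\eta\|_\pi\le u$, but $\|\eta\|_{\mathcal F}>\varepsilon$. This contradicts the choice of $\pi$. ∎

**Lemma 9.** *Let $\mathcal H$ consist of at most $|\mathcal F_0|$ functions with common scale $\sigma$. Suppose that, for all $h\in\mathcal H$ and $t'<t$,*
$$
|\langle\eta_t-\eta_{t'},h\rangle|\le\varepsilon_0+\sum_{t'<i\le t}v_i,
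$$
*where $v_i\ge0$ and $\sum_iv_i\le V_0$. Then, with probability at least $1-n^{-2}$,*
$$
\sum_t\max_{h\in\mathcal H}\big(\mathsf D_t(h)-\langle\eta_t,h\rangle\big)^2\lesssim n\varepsilon_0^2+n^{1/3}(V_0\sigma^2\Lambda)^{2/3}+\sigma^2\Lambda\log n .
$$

**Proof.** Clipping at $M=\sigma\sqrt{r/\Lambda}$ changes each mean by at most $E(|h|-M)_+\le\sigma^2/(4M)$. Apply Bernstein's inequality with $B=2M$ and $x=\Lambda$, and take a union bound over $h,t,r$. Since $\sqrt2+4/3+1/4<3$, with probability at least $1-n^{-2}$ we have, for all $h,t,r$,
$$
\Big|m_r-\frac1r\sum_{i=1}^r\langle\eta_{t-i},h\rangle\Big|\le s_r .
$$
We work on this event.

*Pointwise error.* Call a power of two $r$ *good at $t$* if $r<t$ and $\varepsilon_0+\sum_{t-r<i\le t}v_i\le s_r$, and *bad* otherwise. This does not depend on $h$. If $r$ is good, so is every smaller power of two, and $|m_r-\langle\eta_t,h\rangle|\le2s_r$.

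Let $r^*$ be good. The terms of (4) with $r<r^*$ vanish. Using $|T_\lambda(z)-z|\le\lambda$ and telescoping the other terms gives
$$
|\mathsf D_t(h)-m_{r^*}|\le4\sum_{r\ge r^*}s_r\le14s_{r^*}.
$$
The error is therefore at most $16s_{r^*}$. Even if no window is good, the error is at most $16s_1$, because $|\mathsf D_t(h)-m_1|\le14s_1$ and both $|m_1|$ and $|\langle\eta_t,h\rangle|$ are at most $s_1$. The bound $16s_1$ also holds at $t=1$.

*Summation.* Put $\gamma=2\varepsilon_0+(V_0\sigma^2\Lambda/n)^{1/3}+3\sigma\sqrt{\Lambda/n}$. Consider the powers of two with $s_r\ge\gamma$; all of them are at most $n$. Such an $r$ is bad only if $t\le r$ or $\sum_{t-r<i\le t}v_i>s_r/2$. This happens at no more than $r+2rV_0/s_r$ times.

If none of these windows is bad at $t$, the error is at most $16\sqrt2\,\gamma$. Otherwise it is at most $16\sqrt2\,s_r$, where $r$ is the smallest bad window. Since $rs_r^2=9\sigma^2\Lambda$, the total squared error is at most a constant times
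$$
n\gamma^2+\sum_{r:\,s_r\ge\gamma}s_r^2\Big(r+\frac{2rV_0}{s_r}\Big)\lesssim n\gamma^2+\sigma^2\Lambda\Big(\log n+\frac{V_0}\gamma\Big).
$$
Substituting $\gamma$ gives the claim. ∎

**Proof of Theorem 3.** Passing from $\mathcal F_0$ to $\mathcal F$ adds at most $n^{-2}$ to each error. If $C\le\varepsilon$, apply Lemma 9 with $\mathcal H=\mathcal F_0$, $\sigma=1$, $\varepsilon_0=C$ and $V_0=0$. This gives $R_{\rm sq}\lesssim nC^2+\ell\log n$.

Otherwise write $f=a_j+b_j+e_j$ as in Lemma 2, with $a_0=e_0=0$. Then
$$
f=\sum_{j=1}^Jh_j^f+b_J,\qquad\|b_J\|_2\le\varepsilon,\qquad\|h_j^f\|_2\le3\cdot2^{-j}.
$$
Also $h_j^f=(a_j-a_{j-1})+(e_j-e_{j-1})$. By (2), the family $\{h_j^f:f\in\mathcal F_0\}$ thus satisfies the hypothesis of Lemma 9 with
$$
\varepsilon_0=4\varepsilon,\qquad v_i=\frac{2\cdot4^j\varepsilon^3}{u}\|\eta_i-\eta_{i-1}\|_\pi,\qquad V_0=\frac{2\cdot4^j\varepsilon^3C}{u}.
$$
At every level, $V_0\sigma^2\Lambda=18n\varepsilon^3\Lambda/\ell\lesssim n\varepsilon^3$. The squared error of level $j$ is therefore $O(n\varepsilon^2+4^{-j}\ell\log n)$. Minkowski's inequality yields
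$$
\sqrt{R_{\rm sq}}\lesssim(J+1)\sqrt n\,\varepsilon+\sqrt{\ell\log n},\qquad J\le\lceil\log_2n\rceil .
$$
In both cases the exceptional event has probability at most $1/n$, and $R_{\rm sq}\le4n$ always. Finally, $\varepsilon\wedge C\le(\omega(u)\wedge C)+1/n$. ∎

**Proof of Corollary 5.** The rates follow from (1), (3), and Theorems 3 and 4. When deducing the lower bounds for estimation, use approximate maximizers in (1) if necessary.

For adaptation, note that every sequence lies in $\mathcal{TV}_{\mathcal F}(2n)$. Run Algorithm 1 for each radius $2^i/n$ with $0\le i\le\lceil\log_2(2n^2)\rceil$. In each round, choose one copy by exponential weights on the observed zero-one losses.

All classifiers depend only on the past, so their expected losses equal their expected risks. Aggregation therefore adds $O(\sqrt{n\log\log(en)})$ to $ER_{\rm exc}$. By (3), rounding $C$ up to the grid costs a constant factor, or an additive $O(\log n)$ if $C<1/n$. ∎

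## D Proof of Theorem 4

**Lemma 10.** *Let $B_1,\dots,B_M$ be disjoint sets of rounds. Suppose that $\|\zeta_k\|_\infty\le1$, $\|\zeta_k\|_{\mathcal F}=\varepsilon$ and $|B_k|\,\|\zeta_k\|_2^2\le2$ for each $k$. Let $0<a\le1/4$. Set $\eta_t=a\xi_k\zeta_k$ on $B_k$ and $\eta_t=0$ elsewhere, with independent uniform signs $\xi_k$. Then every procedure has $ER_{\rm exc}\ge a\varepsilon\sum_k|B_k|/4$ on average over the signs.*

**Proof.** For $|z|\le1/4$, the Kullback–Leibler divergence between signs with means $z$ and $-z$ is $z\log\frac{1+z}{1-z}\le3z^2$. Given the other signs, the two laws of the sample indexed by $\xi_k$ thus have divergence at most $6a^2\le3/8$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Hence $E[\xi_k\langle\zeta_k,\hat f_t\rangle]\le\varepsilon/2$. Closure under negation gives $\sup_f\xi_k\langle\zeta_k,f\rangle=\varepsilon$. Each round of $B_k$ therefore contributes at least $a\varepsilon/4$. ∎

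A single block of length $n$ with $\zeta_1=f/\sqrt n$ gives the lower bound $\sqrt n/16$, using sequences with no drift. Now let $u=C/n$ and $\varepsilon=\omega(u)/2$. We may assume $n\varepsilon^2\ge16$, since otherwise the first bound suffices.

**Step 1: a distribution on perturbations.** Let $Z=\{\zeta:\|\zeta\|_\infty\le1,\ \|\zeta\|_{\mathcal F}=\varepsilon\}$. By Definition 1 and scaling down, for every $\pi$ on $\mathcal F_0$ there is a $\zeta\in Z$ with $\|\zeta\|_2^2\|\zeta\|_\pi\le u$.

Consider the convex hull of the vectors $(\|\zeta\|_2^2|\langle\zeta,g\rangle|)_{g\in\mathcal F_0}$, for $\zeta\in Z$. It meets the open orthant $\{v:v_g<2u\text{ for all }g\}$. Otherwise a separating hyperplane, whose normal must be nonnegative, would give a $\pi$ with $\|\zeta\|_2^2\|\zeta\|_\pi\ge2u$ throughout $Z$. So there is a finitely supported distribution $\nu$ on $Z$ with
$$
E_\nu\big[\|\zeta\|_2^2\,|\langle\zeta,g\rangle|\big]\le2u\qquad\text{for all }g\in\mathcal F_0 .
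$$

**Step 2: sampling.** Let $p=E_\nu\|\zeta\|_2^2\in[\varepsilon^2,1]$, and let $M=\lceil np\rceil\le n\wedge2np$. Draw $\zeta_1,\dots,\zeta_M$ independently from the distribution with density $\|\zeta\|_2^2/p$ relative to $\nu$.

The durations $\tau_k=\|\zeta_k\|_2^{-2}$ lie in $[1,\varepsilon^{-2}]$. Their sum has mean $M/p\ge n$ and variance at most $\varepsilon^{-2}M/p$. By Chebyshev's inequality, it is at least $n/2$ with probability at least $3/4$.

For $g\in\mathcal F_0$, the sum $S_g=\sum_k|\langle\zeta_k,g\rangle|$ has terms in $[0,\varepsilon]$ and mean at most $2uM/p\le4C$. Since $e^z\le1+2z$ on $[0,1]$, we have $Ee^{S_g/\varepsilon}\le e^{8C/\varepsilon}$. So $\max_gS_g\le8C+\varepsilon\log(4|\mathcal F_0|)$ with probability at least $3/4$.

Fix a draw with both properties. By the net property, every $f\in\mathcal F$ satisfies
$$
\sum_k|\langle\zeta_k,f\rangle|\le S:=8C+\varepsilon\log(4|\mathcal F_0|)+1/n\lesssim C+\varepsilon\ell .
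$$

**Step 3: the hard sequences.** Lay out consecutive blocks of lengths $\lceil\tau_k\rceil\le2\tau_k$, stopping at time $n$. They cover at least $n/2$ rounds. Use the sequences of Lemma 10 with $a=C/(2S)\le1/16$. For every choice of signs, each curve $\theta^f$ has variation at most $2aS=C$. The lemma gives
$$
ER_{\rm exc}\ge\frac{a\varepsilon n}8\gtrsim\frac{n\varepsilon C}{C+\varepsilon\ell}\gtrsim n\Big(\varepsilon\wedge\frac C\ell\Big).\qquad∎
$$

## E Proofs of Theorems 6 and 7

**Lemma 11.** *For each $N\ge1$, there is a multiset $S_N$ of $4N$ members of $\mathcal G$ such that, for all $\eta$,*
$$
\max_{f\in\mathcal G}|\langle\eta,f\rangle|\le\sum_{g\in S_N}|\langle\eta,g\rangle|+2\delta_N\|\eta\|_2 .
$$

**Proof.** By projection, we may work in the span of $\mathcal G$. Fix $\rho>\delta_N$. Choose $g_1,\dots,g_{4N}\in\mathcal G$ to maximize the determinant of
$$
A=4\rho^2I+\sum_ig_i\otimes g_i .
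$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_ig_i\otimes g_i$. Their variational characterization gives $\sum_{j>N}\lambda_j\le4N\delta_N^2$. Hence
$$
\sum_i\langle g_i,A^{-1}g_i\rangle=\sum_j\frac{\lambda_j}{4\rho^2+\lambda_j}\le2N .
$$
Some $i$ therefore has $\langle g_i,A^{-1}g_i\rangle\le1/2$. For this $i$, the operator $A'=A-g_i\otimes g_i$ satisfies $\det A'\ge\frac12\det A$.

For any $f\in\mathcal G$, maximality gives
$$
\det A'\,\big(1+\langle f,A'^{-1}f\rangle\big)=\det(A'+f\otimes f)\le\det A .
$$
So $\langle f,A^{-1}f\rangle\le\langle f,A'^{-1}f\rangle\le1$. By Cauchy–Schwarz,
$$
\langle\eta,f\rangle^2\le\langle\eta,A\eta\rangle=4\rho^2\|\eta\|_2^2+\sum_i\langle\eta,g_i\rangle^2 .
$$
Take square roots, and let $\rho\downarrow\delta_N$ along a sequence on which the multiset is constant. ∎

**Proof of Theorem 6.** For each power of two $N$, put mass $\delta_{\lfloor N/2\rfloor}^2$ on each element of $S_N$. The widths are nonincreasing and eventually zero, and $\delta_0=1$. The total mass is therefore at most $16W$, where $W=W(\mathcal G)$. Normalize to obtain $\pi$.

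Let $\gamma=\max_{g\in\mathcal G}|\langle\eta,g\rangle|>0$. Let $N$ be the smallest power of two with $4\delta_N\|\eta\|_2\le\gamma$. Lemma 11 gives $\sum_{g\in S_N}|\langle\eta,g\rangle|\ge\gamma/2$. Moreover $\delta_{\lfloor N/2\rfloor}\|\eta\|_2\ge\gamma/4$, by minimality if $N>1$ and by Cauchy–Schwarz if $N=1$. Thus
$$
\|\eta\|_2^2\|\eta\|_\pi\ge\frac{\gamma^3}{512\,W}.
$$
If $\|\eta\|_\infty\le1$, then $\|\eta\|_{\mathcal F}\le\gamma+\varepsilon$, and the claim follows. ∎

**Proof of Theorem 7.** For $1\le C\le n$, (3) shows that $\varepsilon_*\asymp\omega(C/n)$. It remains to estimate $\omega(u)$ for $u\le1$. Constants in this proof may depend on $d,k,s$.

*(a)* Fix a point $x_0$. If $\{f\in\mathcal F:f(x_0)=1\}$ shatters a set, then $\mathcal F$ shatters that set together with $x_0$. So this subclass has VC dimension at most $k=d-1$. By Haussler's bound and negation, $\mathcal F$ has $w$-nets of size $O(w^{-k})$.

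Take an $\varepsilon$-net $\mathcal G$ of size $O(\varepsilon^{-k})$. For classifiers, $\|f-g\|_2^2=2\|f-g\|_1$. The spans of coarser nets therefore give $\delta_N^2=O(N^{-1/k})$, and $\delta_N=0$ for $N\ge|\mathcal G|$. Hence $W=O(\varepsilon^{1-k})$ for $k\ge2$, and $W=O(\log(2/\varepsilon))$ for $k=1$.

Theorem 6 with $\varepsilon=u^{1/(k+2)}$ yields $\omega(u)=O(u^{1/(d+1)})$, with an extra factor $\log^{1/3}(2/u)$ when $d=2$.

*(b)* Let $k=d-1$. We need $\omega(u)=\Omega(u^{1/(k+2)})$. For $k=1$ this is (3), so assume $k\ge2$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix a nonzero smooth $\psi$, supported in $[-1,1]$, with $|\psi^{(k+1)}|\le\varphi(2)$. For $0<w\le1$, a unit vector $v$ and $b\in[-1,1]$, define
$$
\eta_{v,b}(x)=\frac{\psi^{(k+1)}\big((v^\top x-b)/w\big)}{\varphi(v^\top x)} .
$$
Then $\|\eta_{v,b}\|_\infty\le1$ and $\|\eta_{v,b}\|_2^2\le w$. Its correlation with $\operatorname{sign}(v^\top x-b-wz)$ is $-2w\psi^{(k)}(z)$. Hence $\|\eta_{v,b}\|_{\mathcal F}=\Omega(w)$.

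Draw $v$ and $b$ independently and uniformly. Fix a halfspace $g=\operatorname{sign}(v'^\top x-b')$ with $\|v'\|=1$, and let $\alpha$ be the angle between $v$ and $v'$. Put
$$
G(z)=E[g(x)\mid v^\top x=z]=2\Phi\Big(\frac{z\cos\alpha-b'}{\sin\alpha}\Big)-1 .
$$
Then $\int_{\mathbb R}|G^{(i)}|=O((\sin\alpha)^{1-i})$ for $1\le i\le k+1$. Integrating by parts $i$ times gives
$$
\langle\eta_{v,b},g\rangle=(-w)^i\int\psi^{(k+1-i)}\Big(\frac{z-b}w\Big)G^{(i)}(z)\,dz .
$$
Take absolute values and average over $b$. The choices $i=1$ and $i=k+1$ give
$$
E_b|\langle\eta_{v,b},g\rangle|=O\Big(w^2\min\big\{1,(w/\sin\alpha)^k\big\}\Big).
$$
The angle has density proportional to $\sin^{k-2}\alpha$ on $[0,\pi]$. Splitting the integral at $\sin\alpha=w$ gives $E_{v,b}|\langle\eta_{v,b},g\rangle|=O(w^{k+1})$, uniformly in $g$.

For every $\pi$, some pair $(v,b)$ thus has $\|\eta_{v,b}\|_2^2\|\eta_{v,b}\|_\pi=O(w^{k+2})$. Take $w$ to be a small constant multiple of $u^{1/(k+2)}$.

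*(c)* Take an $\varepsilon$-net $\mathcal G$ of size $O(\varepsilon^{-d})$. The endpoints of its boxes divide each axis into at most $2^q$ ordered cells (points and open intervals), where $q=O(\log(2/\varepsilon))$. Each of these boxes is a disjoint union of at most $(2q)^k$ products of dyadic ranges of cells. Each point lies in $(q+1)^k$ such products.

Let $T$ map a coefficient vector to the corresponding combination of the indicators of these products. As a map from $\ell_2$ to $L^2(\mu)$, its singular values satisfy $\sum_Ns_N(T)^2=(q+1)^k$. Every $g\in\mathcal G$ equals $Tp$ for some $p$ with $\|p\|_2^2\le s^2(2q)^k$. Therefore $\delta_N^2\le s^2(2q)^ks_{N+1}(T)^2$, and $W=O(q^{2k})$.

Theorem 6 with $\varepsilon=u^{1/3}$ gives $\omega(u)=O(u^{1/3}\log^{2k/3}(2/u))$. The matching lower bound is (3). ∎

## F Proof of Theorem 8

**Construction.** Put
$$
\kappa=\log n,\qquad\delta=\kappa^{-10},\qquad K=\lceil2n^{1/4}\kappa^5\rceil,\qquad\varepsilon=\frac1{2K},\qquad b=\lfloor\delta^2K^2\rfloor .
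$$
Divide $[0,1/2)$ into $K$ cells of width $\varepsilon$, indexed modulo $K$. Let $\zeta_i$ equal $1$ on the left half of cell $i$, $-1$ on its right half, and $0$ elsewhere. As a function of $z$, the correlation $\langle\zeta_i,f_z\rangle=2\int_0^z\zeta_i$ vanishes outside the cell and has maximum $\varepsilon$.

Let $U$ be uniform modulo $K$. Divide time into blocks of length $b$, numbered $m=0,1,\dots$. On block $m$, set $\eta_t=(-1)^{\lfloor m/K\rfloor}\zeta_{m+U}$, and call cell $m+U$ *active*.

Each cell is active in at most $n/(bK)+2$ blocks, and each such block adds at most $2\varepsilon=1/K$ to the variation of a threshold in that cell. For large $n$ we have $bK^2\ge8n$, so the sequence lies in $\mathcal{TV}_{\mathcal F}(1)$.

A threshold outside the active cell has excess risk $\varepsilon/2$. Fix $t$. We show that, with probability $1-o(1)$ uniformly in $t$, no window ERM has its threshold in the active cell. Summing over $t$ and fixing a suitable $U$ then gives the lower bound $n\varepsilon/4\gtrsim n^{3/4}/\kappa^5$. The argument is the same for windows ending at $t$ or at $t-1$.

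**Step 1: coupling with pure noise.** Let $y_i^0$ be independent uniform signs, independent of the covariates and of $U$. Take $y_i=\eta_i(x_i)$ if $x_i$ lies in the cell active at time $i$, and $y_i=y_i^0$ otherwise.

Let $S_r(z)$ be the sum of $y_i\mathbf 1\{x_i\le z\}$ over the window of length $r$, and define $S_r^0$ likewise from $y_i^0$. The empirical correlation of $f_z$ is $(2S_r(z)-S_r(1))/r$. An ERM threshold therefore maximizes or minimizes $S_r$.

With probability $1-o(1)$, for all time intervals $Q$ and all intervals $I\subseteq[0,1]$,
$$
\Big|\sum_{i\in Q}y_i^0\mathbf 1\{x_i\in I\}\Big|\lesssim\sqrt{|Q||I|\kappa}+\kappa .\tag{5}
$$
Indeed, Bernstein's inequality and a union bound give this for endpoints on a grid of spacing $n^{-3}$. With probability $1-o(1)$, no grid cell contains two covariates, which extends the bound to all $I$.

The terms of $S_r(z)-S^0_r(z)$ are bounded by $2$, and each is nonzero with probability at most $\varepsilon$. Given $U$, the same argument bounds the deviation of this difference from its mean by $O(\sqrt{r\varepsilon\kappa}+\kappa)$, uniformly in $r$ and $z$. Only the cell containing $z$ contributes to the mean, and successive visits to that cell have opposite signs. So the absolute value of the mean is at most
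$$
\varepsilon(r\wedge b)/2\le\varepsilon\sqrt{rb}/2\le\delta\sqrt r/4 .
$$

Let $r_0=\lceil n^{1/8}\rceil$. For $r\ge r_0$, the deviation is $o(\delta\sqrt r)$. With probability at least $1-r_0\varepsilon=1-o(1)$, the two label sequences agree on all windows of length $r<r_0$. Hence, with probability $1-o(1)$,
$$
\sup_z|S_r(z)-S_r^0(z)|\le\delta\sqrt r\qquad\text{for all }r.\tag{6}
$$

**Step 2: short windows.** With probability $1-o(1)$, the ERMs for $r<r_0$ coincide with those computed from the pure-noise labels. The latter are independent of $U$. The probability that any of them has its threshold in the active cell is at most $r_0/K=o(1)$.

**Step 3: long windows.** Fix $U$, and let $z_0\le1/2$ be the right endpoint of the active cell. Suppose that, for some $r\ge r_0$, a maximizer of $S_r$ lies in this cell. Then (5) and (6) give
$$
S_r^0(z)-S_r^0(z_0)\le3\delta\sqrt r\qquad\text{for all }z.\tag{7}
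$$

Put $\beta=\kappa^{-7}$ and $D_j=\beta^{j-1}/2$ for $1\le j\le4$. Choose a grid of $O(\kappa/\beta)=O(\kappa^8)$ window lengths, all at least $r_0$, such that each $r\ge r_0$ has a grid point $r'$ with $r'\le r\le(1+\beta)r'$.

Let $j\le3$ and $z\in[z_0+D_{j+1},z_0+D_j]$. In (7), replace $r$ by $r'$, and then replace $z_0$ by $z_0+D_{j+1}$. By (5), each replacement changes the left side by
$$
O\big(\sqrt{\beta r'D_j\kappa}+\kappa\big)=O\big(\kappa^{-3}\sqrt{r'D_j}\big).
$$
The right side of (7) obeys the same bound. Consequently, for an absolute constant $c$,
$$
\sup_{z\in[z_0+D_{j+1},\,z_0+D_j]}\big(S^0_{r'}(z)-S^0_{r'}(z_0+D_{j+1})\big)\le c\,\kappa^{-3}\sqrt{r'D_j},\qquad j=1,2,3.\tag{8}
$$

Given the covariates, the three processes in (8) are independent simple random walks. By Bernstein's inequality, with probability $1-o(1)$ the $j$-th walk has at least $r'D_j/2$ steps, for all $j$ and all grid points $r'$. By reflection, a walk of $N$ steps stays below $a\ge0$ with probability $O((a+1)/\sqrt N)$.

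For such covariates, (8) thus has probability $O(\kappa^{-9})$ at each grid point. A union bound over the grid gives $O(1/\kappa)$. Minimizers are handled symmetrically. This proves the claim for window ERM. The present step applies to every minimizer of the empirical risk, whatever the tie-breaking rule.

**Step 4: Haar-denoised losses.** Take $t\ge n/2$. The detail coefficients of the loss sequence that affect its last value have the form
$$
\frac1{2\sqrt r}\sum_i\chi_i\,y_if(x_i),
$$
where the sum runs over a window of dyadic length $r$ and the $\chi_i$ are fixed signs.

With pure-noise labels, order the window by covariate. Up to sign, the sum is a prefix sum minus a suffix sum of independent signs. By the maximal form of Hoeffding's inequality, the supremum over $f$ of the absolute coefficient exceeds $x$ with probability at most $4e^{-x^2/2}$. Take $x=\sqrt{3\log\log n}$. A union bound over the $O(\log n)$ levels has failure probability $o(1)$.

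By (6), restoring the true labels changes each coefficient by $O(\delta)$. Hence, with probability $1-o(1)$, thresholding at $\lambda\ge2\sqrt{\log\log n}$ removes all these coefficients for every $f$.

Let $r=2^{\lfloor\log_2t\rfloor}\ge n/4$, and let $\bar\ell_f$ be the average loss of $f$ on this window. The denoised loss is then $(\bar\ell_f-\lambda/\sqrt r)_+$. By (5) and (6), $\bar\ell_f=1/2+o(1)$ uniformly in $f$, while $\lambda/\sqrt r=o(1)$. Every minimizer of the denoised loss is therefore an ERM on this window. By Step 3, its excess risk is $\varepsilon/2$ with probability $1-o(1)$. Summing over $t\ge n/2$ completes the proof. ∎
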